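# A Converse Theorem and Finite-Time Escape in Distributed Gradient Identification of Nonlinear Systems over Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which gradient adaptive laws allow a directed sensing network to reconstruct an unknown source with Lipschitz nonlinearities. We consider unnormalized continuous-time laws in which the nodes adapt along fixed linear combinations of their local errors. A matrix $M$ describes these combinations, and $\mathbb L$ is the network coupling matrix. The necessity results assume that the source has dimension at least two and that the rows of the sensing adjacency matrix are nonzero and pairwise distinct.

Suppose that no nonzero nonnegative diagonal scaling makes $M\mathbb L$ symmetric. Then, for any adaptation gains, there is an analytic, globally Lipschitz regressor for which some solution escapes to infinity in finite time. This happens for every observer gain, with or without leakage, and even when the source is at rest. When $M\mathbb L$ is irreducible, a law can be tuned to be stable and globally convergent for all Lipschitz regressors if and only if $M=\Gamma\mathbb L^\top P$, with $\Gamma$ positive diagonal and $P$ positive definite. On a strongly connected network, adaptation from each node's own error can therefore be tuned in this way exactly under detailed balance. On a one-way ring of $m\ge3$ nodes, relaying errors over $\lceil m/2\rceil-1$ hops is necessary and sufficient.

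A regressor filter and an adaptive coupling gain remove the obstruction. The resulting law exchanges only state estimates. It tracks every bounded Lipschitz source with constant input on every network reachable from the source.

## 1. Introduction

A sensing network often has to follow a process that only a few of its nodes can measure and whose dynamics no node knows. Each node then runs an adaptive observer driven by the estimates of its neighbors. The usual update for the model parameters is a gradient law, which multiplies an error signal by a regressor. On a directed network, the difficulty is to decide which error signal to use.

The natural candidate is the node's own disagreement with its neighbors. For uncertain linear leaders, this choice has been analyzed on undirected, detailed-balanced and acyclic graphs; see [3, 4] and the account in [5]. Nonlinear uncertain leaders are considered in [6]. On general directed graphs, local gradient laws with leakage have been used to obtain ultimate boundedness [7]. Imran, Chen, Zhu and Fu [8] observe that the gradient of the usual network Lyapunov function cannot be computed locally, and they replace it by an immersion-and-invariance design.

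The strongest result we know for the local gradient law on general directed graphs is due to Wang, Zhang and Chen [5]. They tune the node gains so that the scaled coupling matrix has a real, simple spectrum, and they obtain semiglobal convergence for neutrally stable linear leaders. A similar relaxation of symmetry is known in multivariable adaptive control [9]. These results suggest that symmetry may be only a convenience of the proofs.

Wafi [1], following related work with Siami [2], treats nonlinear sources whose input is not shared. The error signal in [1] is formed with the transposed coupling matrix $\mathbb L^\top$. This gives global convergence without normalization, under Hurwitz and small-gain conditions. It also requires a return channel on each link, and each node must know the weights that other nodes assign to it. The input-to-state stability (ISS) estimate of [1] takes the predictor mismatch, an internal signal, as one of its inputs.

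This paper asks whether the transposed structure is necessary. Classical instability examples in adaptive control concern auxiliary error systems or unmodeled dynamics [10, 11]. Here the model is exact and the disturbance may be zero. The instability arises because nodes with different estimates evaluate different regressors.

The contributions are the following. Items 1–3 concern unnormalized laws without projection. Their necessity parts require source dimension $n\ge2$ and nonzero, pairwise distinct adjacency rows.

1. Theorem 1 shows that a failure of diagonal symmetrizability causes finite-time escape for a suitable analytic, globally Lipschitz regressor. The regressor depends on the network, the law and the ratios of the adaptation gains. It does not depend on the source, the observer gains or the leakage.

2. Theorem 2 is a converse to the design of [1]. When $M\mathbb L$ is irreducible, the Lyapunov form $M=\Gamma\mathbb L^\top P$ is necessary and sufficient for a tuning that is stable and convergent for all Lipschitz regressors.

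3. Corollary 1 characterizes global existence of solutions under the local law, with the row condition imposed within each strongly connected component. It also characterizes convergence on strongly connected networks. Corollary 2 bounds from below the distance over which errors must be relayed, and the bound is exact on rings.

4. Theorem 3 gives a filtered law that converges on every source-reachable network, for bounded Lipschitz sources with square-integrable perturbations. It needs no return channels, no Hurwitz or small-gain condition, and no knowledge of the graph.

Section 2 describes the network, and Section 3 defines the class of laws. Section 4 states the results, Section 5 gives an explicit example, and Section 6 concludes. The proofs are in the appendix.

**Notation.** Vector norms are Euclidean, matrix norms are induced, and $\|\cdot\|_F$ is the Frobenius norm. For node signals $v_i$, the stacked vector is $\bar v$, and $\bar x_0=\mathbf 1_m\otimes x_0$. The imaginary unit is $\jmath$, and $c^*$ is the conjugate of $c\in\mathbb C$. The notation $P\succ0$ includes symmetry.

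## 2. Communication Network

Node $0$ is the source and nodes $1,\dots,m$ are sensing nodes. A weight $w_{ij}>0$ means that $i$ receives the state of $j$, and we call this a link from $j$ to $i$. As in [1], the weights are nonnegative, $w_{ii}=0$, and $\sum_{j=0}^m w_{ij}=1$. Put

$$
\mathbb A_m=[w_{ij}]_{i,j=1}^m,\qquad \mathbb L=I_m-\mathbb A_m .
$$

Throughout, every sensing node is reachable from the source. Links need not be reciprocated.

We use standard facts about M-matrices [12, Ch. 6]. The spectral radius of $\mathbb A_m$ is less than one, so $\mathbb L^{-1}=\sum_{k\ge0}\mathbb A_m^k$. Every principal submatrix of $\mathbb L$ has its spectrum in the open right half-plane. Moreover, there are $p_1,\dots,p_m>0$ such that

$$
\sum_{i=1}^m p_i\,v_i^\top[(\mathbb L\otimes I_n)\bar v]_i\ge\|\bar v\|^2
\qquad\text{for all }\bar v\in\mathbb R^{mn}. \tag{1}
$$

A real square matrix $S$ is *symmetrizable* if $\Pi S$ is symmetric for some diagonal $\Pi\succ0$. It is *weakly symmetrizable* if this holds for some nonzero diagonal $\Pi\succeq0$. The two notions agree when $S$ is irreducible. Indeed, $\pi_i>0$ and $S_{ij}\ne0$ force $\pi_j>0$.

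A set of sensing nodes is *detailed balanced* if $\pi_iw_{ij}=\pi_jw_{ji}$ on that set for some positive numbers $\pi_i$.

**Assumption 1.** The rows of $\mathbb A_m$ are nonzero and pairwise distinct.

This assumption excludes nodes that are forced to evaluate identical regressors. It is used only for necessity.

## 3. Problem Formulation

The source is that of [1]:

$$
\dot x_0=A_0x_0+C_0g(x_0)+B_0u_0+\delta_0,\qquad x_0\in\mathbb R^n . \tag{2}
$$

The regressor $g:\mathbb R^n\to\mathbb R^r$ is known and globally Lipschitz, with constant $L_g$. The matrix $B_0$ is known, while $A_0$ and $C_0$ are not. The signals $u_0$ and $\delta_0$ are unknown and continuous.

The *size* of the source is $\|A_0\|+L_g\|C_0\|$. The source is *nominal* if $\delta_0=0$, $u_0$ is constant and $x_0$ is bounded.

Node $i$ keeps an estimate $x_i$. Its aggregate, local error and tracking error are

$$
z_i=\sum_{j=0}^m w_{ij}x_j,\qquad e_i=x_i-z_i,\qquad \epsilon_i=x_i-x_0 . \tag{3}
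$$

A *gradient design* consists of arbitrary matrices $M\in\mathbb R^{m\times m}$ and $\mathbf H\in\mathbb R^{mn\times mn}$, together with gains $\gamma_{A_i},\gamma_{C_i},\gamma_{u_i}>0$. Its equations are

$$
\begin{aligned}
\dot x_i&=[\mathbf H\bar e]_i+\hat A_iz_i+\hat C_ig(z_i)+B_0u_i,
&\zeta_i&=\textstyle\sum_{j=1}^m M_{ij}e_j,\\
\dot{\hat A}_i&=-\gamma_{A_i}\zeta_iz_i^\top,\qquad
\dot{\hat C}_i=-\gamma_{C_i}\zeta_ig(z_i)^\top,
&\dot u_i&=-\gamma_{u_i}B_0^\top\zeta_i .
\end{aligned}\tag{4}
$$

The design of [1], with its state weight $P_n=I_n$, has block-diagonal $\mathbf H$ and $M=\mathbb L^\top P$ with $P$ diagonal. The *local law* has $M=I_m$.

**Definition 1.** Let $\ell>0$. A design is *$\ell$-convergent* if the following hold for every Lipschitz regressor and every nominal source of size at most $\ell$.

- All solutions of (4) exist for $t\ge0$, are bounded, and satisfy $\bar\epsilon(t)\to0$.
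- The solution $x_i=x_0$, $\hat A_i=A_0$, $\hat C_i=C_0$, $u_i=u_0$ is Lyapunov stable.

The number $\ell$ may be arbitrarily small, so the definition leaves room for small-gain conditions such as that of [1].

**Main objective.** Characterize the matrices $M$ that admit an $\ell$-convergent design, and find an alternative law for networks that cannot implement such a matrix.

## 4. Distributed Adaptive Identification

### 4.1 Network Errors and an Algebraic Alternative

Put $S=M\mathbb L$. The normalization of the weights gives

$$
\bar e=(\mathbb L\otimes I_n)\bar\epsilon,\qquad
\bar z-\bar x_0=(\mathbb A_m\otimes I_n)\bar\epsilon,\qquad
\bar\zeta=(S\otimes I_n)\bar\epsilon . \tag{5}
$$

Suppose that the tracking errors rotate rapidly in a plane, with complex amplitudes $X_1,\dots,X_m$. To leading order, the weighted squared norm of the parameters at node $i$ then changes at a rate proportional to

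$$
q_i^S(X)=\operatorname{Im}\big(X_i\,(SX)_i^*\big). \tag{6}
$$

The next lemma decides when all of these rates can be positive at once.

**Lemma 1.** For a real $m\times m$ matrix $S$, exactly one of the following holds.

(a) $S$ is weakly symmetrizable.

(b) There is $X\in\mathbb C^m$ with $q_i^S(X)>0$ for every $i$.

Lemma 1 is closely related to Al Ahmadieh's classification of real stable matrices [13, Cor. 7.3]. We give a direct proof of the form needed here.

### 4.2 Finite-Time Escape

**Theorem 1.** Let $n\ge2$, let Assumption 1 hold, and suppose that $M\mathbb L$ is not weakly symmetrizable. Fix gains $\gamma_{A_i},\gamma_{C_i}>0$. There is a real-analytic, globally Lipschitz regressor $g:\mathbb R^n\to\mathbb R^4$ with the following property.

For every source (2) with this regressor, every $\mathbf H$, all gains $\gamma_{u_i}$, and every sufficiently small $T>0$, system (4) has a solution on $[0,T)$ such that

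$$
\lim_{t\uparrow T}\,(T-t)\|\epsilon_i(t)\|\in(0,\infty),\qquad i=1,\dots,m . \tag{7}
$$

The conclusion persists, with the same $g$, under either or both of these changes:

1. all gains $\gamma_{A_i},\gamma_{C_i}$ are multiplied by a common positive number;
2. leakage terms $-\sigma\hat A_i$, $-\sigma\hat C_i$, $-\sigma u_i$ are added to the updates.

It also persists if $g$ is replaced by any Lipschitz map at bounded distance from it.

**Remark 1 (Consequence for ISS).** Theorem 1 covers the source $x_0\equiv0$ with $A_0$ Hurwitz, $C_0=0$ and $u_0=\delta_0=0$. No ISS estimate in terms of the external signals alone can therefore hold. An estimate in terms of the predictor mismatch, as in [1, Cor. 2], can remain valid along an escaping solution. The mismatch then escapes as well.

**Remark 2 (Genericity).** For $m\ge3$, the hypothesis on $M$ holds on an open dense set. It suffices that $S$ have no zero entry and that $S_{12}S_{23}S_{31}\ne S_{21}S_{32}S_{13}$. Under Assumption 1, a real spectrum of $S$ does not prevent escape.

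**Remark 3 (Scope).** The theorem constructs particular solutions with large initial states. We do not claim that these initial states form an open set. If the regressors in (4) are evaluated at $x_i$ instead of $z_i$, the same proof works without Assumption 1.

### 4.3 The Converse Theorem

We say that $M$ has *Lyapunov form* if

$$
M=\Gamma\,\mathbb L^\top P\qquad\text{with }\Gamma\succ0\text{ diagonal and }P\succ0 . \tag{8}
$$

Equivalently, $\Pi M\mathbb L\succ0$ for some diagonal $\Pi\succ0$. To pass between the two forms, take $\Pi=\Gamma^{-1}$ and $\Pi M\mathbb L=\mathbb L^\top P\mathbb L$.

**Theorem 2.**

(i) Suppose that $M$ has Lyapunov form. For all adaptation gains and every $\ell>0$, the design with $\mathbf H=-h\,M\otimes I_n$ is $\ell$-convergent once $h$ is large enough.

(ii) Let $n\ge2$, let Assumption 1 hold, and let $M\mathbb L$ be irreducible. If some design with this $M$ is $\ell$-convergent for some $\ell>0$, then $M$ has Lyapunov form.

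Part (i) is the standard Lyapunov argument, as used in [1]. Its choice of $\mathbf H$ needs no communication beyond $\zeta_i$. The new content is part (ii). In particular, the gain tuning of [5] cannot be extended to a global result valid for all Lipschitz regressors.

**Corollary 1 (The local law).** Let $n\ge2$ and $M=I_m$. Suppose that, for each strongly connected component $\mathcal C$ of the sensing graph, the principal submatrix of $\mathbb A_m$ on $\mathcal C$ has pairwise distinct rows.

(i) Fix any gains and any block-diagonal $\mathbf H$. All solutions exist for all $t\ge0$, for every Lipschitz regressor and every source, if and only if every component is detailed balanced.

(ii) If the sensing graph is strongly connected, then an $\ell$-convergent design with $M=I_m$ exists if and only if the graph is detailed balanced.

A network without return channels can still relay errors along its links. Call $M$ a *$k$-hop* matrix if $M_{ij}\ne0$ implies a directed path from $j$ to $i$ of length at most $k$. Paths of length zero are allowed.

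**Corollary 2 (Communication range).** Let $n\ge2$ and let Assumption 1 hold.

(i) Suppose that the sensing graph is strongly connected and that all its directed cycles are longer than $2k+2$. Then no design with a $k$-hop matrix $M$ is $\ell$-convergent for any $\ell>0$. If no row of $M$ is zero, Theorem 1 applies.

(ii) On a one-way ring with $m\ge3$ nodes and any admissible weights, an $\ell$-convergent $k$-hop design exists if and only if $k\ge\lceil m/2\rceil-1$.

### 4.4 A Filtered Law for Arbitrary Directed Networks

The obstruction is specific to the structure (4). For a constant vector $u_c$, write the source as $\dot x_0=\Theta\phi(x_0)+d$, where

$$
\phi(z)=\begin{bmatrix}z\\ g(z)\\ 1\end{bmatrix},\qquad
\Theta=[A_0,\;C_0,\;B_0u_c],\qquad
d=\delta_0+B_0(u_0-u_c).
$$

Let node $i$ choose $\gamma_i>0$ and $k_i(0)>0$, and run

$$
\begin{aligned}
\dot x_i&=\hat\Theta_i\phi(z_i)-k_i\big(1+\gamma_i\|\psi_i\|^2\big)e_i,
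&\dot\psi_i&=-\psi_i+\phi(z_i),\\
\dot{\hat\Theta}_i&=-\gamma_ik_i\,e_i\psi_i^\top,
&\dot k_i&=\|e_i\|^2 .
\end{aligned}\tag{9}
$$

The only signal that the node receives is $z_i$.

Regressor filtering is a classical device for adaptive observers [14, 15], and it is used in a distributed setting in [4]. Adaptive coupling gains on directed graphs appear in [16]. The point of (9) is that each node satisfies a dissipation inequality, (16) below, with its own storage function. These functions can be summed with the weights in (1), which requires no symmetry.

**Theorem 3.** Consider any source-reachable network, any $n\ge1$, and any source (2) of size at most $\ell$.

(i) Suppose that $x_0$ is bounded and that $d\in L_2$ for some $u_c$. Then every solution of (9) exists for all $t\ge0$ and is bounded. The gains $k_i$ converge, and $\bar\epsilon(t)\to0$.

(ii) Suppose in addition that $\int_t^{t+T_0}\phi(x_0)\phi(x_0)^\top d\tau\succeq\alpha I$ for some $T_0,\alpha>0$ and all $t\ge0$. Then $\hat\Theta_i(t)\to\Theta$ at every node.

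(iii) Suppose instead that the gains $k_i>0$ are held constant, with $K:=\sum_ip_i/k_i\le(1+\ell)^{-2}$. Then, for any continuous $d$, all solutions exist for $t\ge0$ and

$$
\int_0^t\|\bar\epsilon\|^2d\tau\le c_0+K\int_0^t\|d\|^2d\tau , \tag{10}
$$

where $c_0$ depends only on the design and the initial state and parameter errors, together with $\psi_i(0)$.

Estimate (10) is an $L_2$-gain bound rather than a pointwise ISS bound. It assumes nothing about internal signals.

## 5. An Explicit Example

Consider the cyclic network used in the simulations of [1], with $m=4$, $n=2$ and $w_{i0}=0.4$. Perturb its weights to

$$
w_{i,i+1}=0.3+\tfrac b2,\qquad w_{i,i-1}=0.3-\tfrac b2,\qquad 0<b\le0.6,
$$

with indices taken modulo four. Let $\mathbb L_\circ$ be the coupling matrix for $b=0$. The choice $M=\mathbb L_\circ^\top$ is the law of [1] computed from the unperturbed weights.

**Proposition 1.** Let $M=\mathbb L_\circ^\top$ or $M=I_4$, and let all $\gamma_{A_i}$ and $\gamma_{C_i}$ equal some $\gamma>0$. Choose $\omega>0$ with $b\omega^2>2\omega+b$, and define $\rho>0$ by

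$$
\rho^2=\frac{(1+\omega^2)^2\,(2\omega+b)}{(1+4\omega^2)\,(b\omega^2-2\omega-b)} . \tag{11}
$$

Then the conclusion of Theorem 1 holds for the scalar regressor $g(z)=\rho\sqrt{1+\|z\|^2}$.

The right side of (11) is continuous and tends to infinity with $\omega$. Thus, for any weight error $b>0$, every sufficiently large $\rho$ gives escape. For the one-way ring, $b=0.6$, the value $\omega=7$ gives $\rho^2\approx12.52$. Every $\rho\ge3.6$ therefore gives escape there.

Take $\mathbf H=-1.5I$, $\|A_0\|<1$ and $C_0=0$. The symmetric part of $-1.5\mathbb L$ has largest eigenvalue $-0.6$, and $\|\mathbb A_m\|=0.6$. Hence the Hurwitz and small-gain conditions of [1] hold with the identity as Lyapunov matrix, for every $b$. The only hypothesis of that theorem's adaptive law that is lost is exact use of the transposed weights.

## 6. Conclusion and Future Work

For sources of dimension at least two, under Assumption 1 and irreducibility of $M\mathbb L$, the Lyapunov form is the only way to make an unnormalized gradient design stable and convergent for all Lipschitz regressors. When weak symmetrizability fails, solutions can escape in finite time. The filtered law (9) achieves convergence on every source-reachable network with state exchange alone.

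Several cases remain open. We have not classified convergence when $M\mathbb L$ is reducible or when nodes have identical adjacency rows. The converse does not cover normalized or projected laws, or gain ratios chosen after the regressor is known. It would also be useful to know whether escape can occur from an open set of initial states.

## References

[1] M. K. Wafi, "Input-to-state stability in distributed adaptive identification of nonlinear systems without input sharing," arXiv:2611.21483, 2026.

[2] M. K. Wafi and M. Siami, "Distributed adaptive estimation of unknown nonlinear systems without input sharing," arXiv:2607.16510, 2026.

[3] S. Wang and J. Huang, "Adaptive leader-following consensus for multiple Euler–Lagrange systems with an uncertain leader system," arXiv:1909.07851.

[4] S. Wang and X. Meng, "Adaptive consensus and parameter estimation of multi-agent systems with an uncertain leader," arXiv:2002.03088.

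[5] S. Wang, H. Zhang, and Z. Chen, "Adaptive cooperative tracking and parameter estimation of an uncertain leader over general directed graphs," arXiv:2003.10622.

[6] S. Wang, X. Meng, H. Zhang, and F. L. Lewis, "Learning nonlinear dynamics in synchronization of knowledge-based leader-following networks," arXiv:2112.14676.

[7] A. Das and F. L. Lewis, "Distributed adaptive control for synchronization of unknown nonlinear networked systems," *Automatica*, vol. 46, 2010.

[8] I. H. Imran, Z. Chen, L. Zhu, and M. Fu, "A distributed adaptive scheme for multi-agent systems," arXiv:1904.11137.

[9] I. Barkana, M. C. M. Teixeira, and L. Hsu, "Mitigation of symmetry condition in positive realness for adaptive control," *Automatica*, vol. 42, 2006.

[10] A. Feuer, B. R. Barmish, and A. S. Morse, "An unstable dynamical system associated with model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 23, 1978.

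[11] C. E. Rohrs, L. Valavani, M. Athans, and G. Stein, "Robustness of continuous-time adaptive control algorithms in the presence of unmodeled dynamics," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[12] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[13] A. Al Ahmadieh, "The fiber of the principal minor map," arXiv:2309.00806.

[14] R. Marino and P. Tomei, "Global adaptive observers for nonlinear systems via filtered transformations," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[15] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[16] Z. Li, G. Wen, Z. Duan, and W. Ren, "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," arXiv:1312.7377.

[17] D. J. Hartfiel and R. Loewy, "On matrices having equal corresponding principal minors," *Linear Algebra Appl.*, vol. 58, 1984.

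[18] W. A. Coppel, *Dichotomies in Stability Theory*. Springer, 1978.

## Appendix A. Proofs

### Proof of Lemma 1

If $\Pi S$ is symmetric, then $\sum_i\pi_iq_i^S(X)=0$ for every $X$. Hence (a) and (b) exclude each other. We show that the failure of (a) implies (b).

*Step 1: Adding one index.* Let $G$ be a real matrix. Suppose that $X$ is supported on a set $\mathcal I$ and that $q_i^G(X)>0$ for $i\in\mathcal I$. Let $k\notin\mathcal I$ satisfy $G_{kl}\ne0$ for some $l\in\mathcal I$.

After a small change of $X_l$, we may assume that $y=(GX)_k\ne0$. Now set $X_k=\jmath\tau y$ with $\tau>0$. Then $q_k^G=\tau|y|^2>0$, and the earlier inequalities persist for small $\tau$.

*Step 2: Matrices without zero entries.* Suppose that $G$ has no zero entry and is not symmetrizable. Then there is either a pair with $G_{ab}G_{ba}<0$, or a triple of distinct indices with

$$
G_{ab}G_{bc}G_{ca}\ne G_{ac}G_{cb}G_{ba}.
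$$

Otherwise the positive numbers $\pi_i=G_{1i}/G_{i1}$ would symmetrize $G$.

Put $J_{ab}=\operatorname{Im}(X_aX_b^*)=-J_{ba}$, so that $q_a^G=\sum_bG_{ab}J_{ab}$.

In the first case, take $X$ supported on the pair. Then $q_a^G=G_{ab}J_{ab}$ and $q_b^G=-G_{ba}J_{ab}$. Both are positive for a suitable sign of $J_{ab}$.

In the second case, take $X$ supported on the triple. Then

$$
\begin{bmatrix}q_a^G\\ q_b^G\\ q_c^G\end{bmatrix}
=\begin{bmatrix}G_{ab}&0&-G_{ac}\\ -G_{ba}&G_{bc}&0\\ 0&-G_{cb}&G_{ca}\end{bmatrix}
\begin{bmatrix}J_{ab}\\ J_{bc}\\ J_{ca}\end{bmatrix}.
$$

The determinant is $G_{ab}G_{bc}G_{ca}-G_{ac}G_{cb}G_{ba}\ne0$. The vector $(J_{bc},J_{ca},J_{ab})$ is the cross product $\operatorname{Im}X\times\operatorname{Re}X$, so it can take any value in $\mathbb R^3$. All three forms can therefore be made positive.

In both cases, Step 1 extends $X$ to all indices.

*Step 3: Irreducible matrices.* Let $S$ be irreducible and not symmetrizable. Each entry of $\operatorname{adj}(D-S)$ is a nonzero polynomial in the entries of the diagonal matrix $D$ [17, Thm. 1].

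To see this for an entry $(a,b)$ with $a\ne b$, take a shortest chain $a=i_0,\dots,i_k=b$ with all $S_{i_{l-1}i_l}\ne0$. The principal submatrix on this chain is Hessenberg. Hence the coefficient of the product of all entries of $D$ off the chain is $\pm\prod_lS_{i_{l-1}i_l}\ne0$. The diagonal entries and the determinant are clearly nonzero polynomials.

We can therefore choose a real diagonal $D$ for which $G=(D-S)^{-1}$ exists and has no zero entry. A positive diagonal symmetrizer of $G$ would symmetrize $D-S$, and hence $S$. So Step 2 gives $U$ with $q_i^G(U)>0$ for all $i$.

Put $X=GU$. Then $SX=DX-U$, and

$$
q_i^S(X)=-\operatorname{Im}(X_iU_i^*)=q_i^G(U)>0 .
$$

*Step 4: General matrices.* Consider those strongly connected classes $\mathcal I$ of $S$ for which $S_{ij}=0$ whenever $i\in\mathcal I$ and $j\notin\mathcal I$. If one of their diagonal blocks were symmetrizable, extending its symmetrizer by zeros would give (a).

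Step 3 thus applies to each such block. These blocks do not interact, so we may combine the resulting vectors. From every other index, a chain of nonzero entries leads to one of these classes. Repeated use of Step 1 gives (b). $\square$

### An auxiliary lemma

The following is a version of the Lyapunov–Perron construction [18].

**Lemma 2.** Let $F$ be a $C^2$ vector field near a closed ball $\mathcal B$ centered at $y_\circ$, with $F(y_\circ)=0$. For each $c>0$ there is $s_*$ with the following property. If $s_0\ge s_*$ and $E$ is continuous on $[s_0,\infty)\times\mathcal B$ with $\|E(s,y)\|\le c\,\mathrm e^{-s}$, then

$$
y'=F(y)+E(s,y)
$$

has a solution on $[s_0,\infty)$ that tends to $y_\circ$.

*Proof.* Choose $\mu\in(0,1)$ such that $A=DF(y_\circ)+\mu I$ has no eigenvalue on the imaginary axis. Let $\mathcal P_-$ and $\mathcal P_+$ be its stable and unstable spectral projections. Define $\mathcal G(s)=\mathrm e^{As}\mathcal P_-$ for $s>0$, and $\mathcal G(s)=-\mathrm e^{As}\mathcal P_+$ for $s<0$. This function is integrable on $\mathbb R$.

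The substitution $y=y_\circ+\mathrm e^{-\mu s}v$ gives $v'=Av+\mathcal R(s,v)$. For $\|v\|\le1$ and large $s$,

$$
\|\mathcal R(s,v)\|\le c'\big(\mathrm e^{-\mu s}+\mathrm e^{-(1-\mu)s}\big),
$$

where $c'$ depends only on $F$ and $c$.

Let $\mathcal K$ be the set of continuous functions on $[s_0,\infty)$ with $\|v\|\le1$, in the topology of locally uniform convergence. It is closed and convex. For large $s_0$, the operator

$$
(\mathcal Tv)(s)=\int_{s_0}^\infty\mathcal G(s-\tau)\,\mathcal R(\tau,v(\tau))\,d\tau
$$

maps $\mathcal K$ into itself. It is continuous by dominated convergence. Since $(\mathcal Tv)'=A\,\mathcal Tv+\mathcal R(s,v)$, its image is uniformly Lipschitz and hence relatively compact. The Schauder–Tychonoff theorem gives a fixed point, which yields the required solution. $\square$

### Proof of Theorem 1

Identify $\mathbb C$ with the plane of the first two coordinates of $\mathbb R^n$, and write $z^c=z^{(1)}+\jmath z^{(2)}$.

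*Step 1: A rotating pattern.* Take $X$ from Lemma 1(b), and put $Y=SX$ and $Z=\mathbb A_mX$. Then $X_i,Y_i\ne0$, and each number $-X_i/Y_i$ lies in the open lower half-plane.

By Assumption 1, the functions $|Z_i|^2$ and $|Z_i|^2-|Z_l|^2$, for $i\ne l$, are nonzero real polynomials in $(\operatorname{Re}X,\operatorname{Im}X)$. After a small perturbation of $X$, the numbers $|Z_i|$ are therefore positive and distinct.

For $\omega>0$, put

$$
\lambda=1+\jmath\omega,\qquad\nu_1=0,\qquad\nu_2=2\omega .
$$

As $\omega\to\infty$, the argument of $(\lambda^2+\nu_1^2)^{-1}$ decreases to $-\pi$, and that of $(\lambda^2+\nu_2^2)^{-1}$ increases to $0$. For large $\omega$, the open cone generated by these two numbers contains every $-X_i/Y_i$.

The unit complex numbers $\beta_i=Z_i|Z_i|^{-\lambda}$ are distinct except for a discrete set of $\omega$, because the $|Z_i|$ are distinct. Fix a large $\omega$ outside that set.

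Now multiply $X$ by a small positive number. This leaves $X_i/Y_i$ unchanged, keeps the $\beta_i$ distinct, and makes each $|Z_i|$ as small as desired. Since the cone is open, there are then numbers $F_{i1},F_{i2}>0$ such that

$$
-\frac{X_i}{Y_i}
=\frac{\gamma_{A_i}|Z_i|^2}{\lambda^2+\omega^2}
+\gamma_{C_i}\sum_{a=1}^2\frac{F_{ia}^2}{\lambda^2+\nu_a^2},
\qquad i=1,\dots,m . \tag{12}
$$

*Step 2: The regressor.* By interpolation, choose complex polynomials $\mathsf p_1,\mathsf p_2$ with $\mathsf p_a(\beta_i)=F_{ia}/|Z_i|$. For $\varrho>0$ and $|\xi|\le\varrho$, define

$$
G_a(\xi,\varrho)=\varrho^{1+\jmath\nu_a}\,\mathsf p_a\big(\xi\varrho^{-\lambda}\big).
$$

Using $\mathbb C^2=\mathbb R^4$, put

$$
g(z)=\Big(G_a\big(z^c,\sqrt{1+|z^c|^2}\big)\Big)_{a=1,2},\qquad
g^\infty(z)=\Big(G_a\big(z^c,|z^c|\big)\Big)_{a=1,2}, \tag{13}
$$

with $g^\infty=0$ where $z^c=0$.

These functions satisfy

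$$
G_a(\mathrm e^{\lambda s}\xi,\mathrm e^s\varrho)=\mathrm e^{(1+\jmath\nu_a)s}\,G_a(\xi,\varrho).
$$

Hence the first derivatives of $G_a$ are bounded on the convex set $\{|\xi|\le\varrho,\ \varrho>0\}$ by their bounds on the slice $\varrho=1$. It follows that the analytic map $g$ is globally Lipschitz and that $g-g^\infty$ is bounded. The map $g^\infty$ is continuous, is smooth where $z^c\ne0$, and satisfies $|g_a^\infty(Z_i)|=F_{ia}$.

Let $R(s)$ rotate the first coordinate plane of $\mathbb R^n$ by the angle $\omega s$ and fix the other coordinates. Let $Q(s)$ be the orthogonal matrix on $\mathbb R^{n+4}$ with diagonal blocks $R(s)$ and the plane rotations by $\nu_1s$ and $\nu_2s$. For $\varphi(z)=(z,g^\infty(z))$, we have

$$
\varphi\big(\mathrm e^sR(s)z\big)=\mathrm e^sQ(s)\varphi(z). \tag{14}
$$

*Step 3: Rescaling.* Put $\Gamma_i=\operatorname{diag}\{\gamma_{A_i}I_n,\gamma_{C_i}I_4\}$, which commutes with $Q(s)$. Put also $\Lambda=I_n+R'(0)$ and $N=Q'(0)$. For $T\le1$, introduce

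$$
s=-\log(T-t),\quad
x_i=\mathrm e^sR(s)\xi_i,\quad
[\hat A_i,\hat C_i]=\mathrm e^sR(s)\,\Xi_i\,Q(s)^\top,\quad
u_i=\mathrm e^s\upsilon_i .
$$

Write $\varphi_i=\varphi\big(\sum_{l=1}^m w_{il}\xi_l\big)$ and $\eta_i=\sum_lS_{il}\xi_l$.

The source is bounded on $[0,1]$, the map $g$ is Lipschitz, and $g-g^\infty$ is bounded. For $y=(\xi_i,\Xi_i,\upsilon_i)_i$ in a bounded set, (14) therefore gives

$$
\begin{bmatrix}z_i\\ g(z_i)\end{bmatrix}=\mathrm e^sQ(s)\varphi_i+O(1),\qquad
\zeta_i=\mathrm e^sR(s)\eta_i+O(1).
$$

The terms $\mathbf H\bar e$, $B_0u_i$, $B_0^\top\zeta_i$ and the leakage terms are all $O(\mathrm e^s)$. Use $d/dt=\mathrm e^s\,d/ds$ and divide each equation of (4) by $\mathrm e^{2s}$. We obtain

$$
\begin{aligned}
\xi_i'&=-\Lambda\xi_i+\Xi_i\varphi_i+O(\mathrm e^{-s}),\\
\Xi_i'&=-\Lambda\Xi_i+\Xi_iN-\eta_i\varphi_i^\top\Gamma_i+O(\mathrm e^{-s}),\\
\upsilon_i'&=-\upsilon_i+O(\mathrm e^{-s}).
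\end{aligned}\tag{15}
$$

The remainders are continuous in $(s,y)$, and their bounds are uniform in $T\le1$. Write (15) as $y'=F(y)+E(s,y)$.

*Step 4: An equilibrium of $F$.* Take $\xi_i=X_i$ and $\upsilon_i=0$. Then $\eta_i=Y_i$ and $\varphi_i=\varphi(Z_i)$. Set

$$
\Xi_i=-\int_0^\infty\mathrm e^{-\tau}R(-\tau)\,Y_i\varphi_i^\top\Gamma_i\,Q(\tau)\,d\tau .
$$

Integrating the $\tau$-derivative of the integrand shows that $-\Lambda\Xi_i+\Xi_iN=Y_i\varphi_i^\top\Gamma_i$. The second component of $F$ therefore vanishes.

For the first component, note that

$$
\varphi_i^\top\Gamma_iQ(\tau)\varphi_i
=\gamma_{A_i}|Z_i|^2\cos\omega\tau+\gamma_{C_i}\sum_aF_{ia}^2\cos\nu_a\tau .
$$

In complex notation, $\mathrm e^{-\tau}R(-\tau)Y_i=\mathrm e^{-\lambda\tau}Y_i$. Also,

$$
\int_0^\infty\mathrm e^{-\lambda\tau}\cos\nu\tau\,d\tau=\frac{\lambda}{\lambda^2+\nu^2}.
$$

By (12), it follows that $\Xi_i\varphi_i=-\lambda Y_i(-X_i/Y_i)=\lambda X_i=\Lambda\xi_i$. This point $y_\circ$ is thus an equilibrium of $F$. The field is smooth near $y_\circ$ because every $Z_i\ne0$.

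Apply Lemma 2 with $s_0=-\log T$, for $T$ sufficiently small. It gives a solution of (4) on $[0,T)$ along which $\xi_i\to X_i$. Hence $(T-t)\|\epsilon_i(t)\|\to|X_i|>0$, which proves (7).

*Step 5: Persistence.* Leakage was included in Step 3. That step uses only that $g$ is Lipschitz and that $g-g^\infty$ is bounded, so it also covers bounded Lipschitz changes of $g$.

Suppose that all $\gamma_{A_i},\gamma_{C_i}$ are multiplied by $\mathrm e^{-2\theta}$. Replace $X$ by $\mathrm e^{\lambda\theta}X$. By (14), both $|Z_i|^2$ and $|g_a^\infty(Z_i)|^2$ are multiplied by $\mathrm e^{2\theta}$. Thus (12) remains true with the same regressor. $\square$

The source entered this proof only through continuous offsets in $z_i$, $e_i$ and $\zeta_i$. The proof therefore applies to any such offsets defined near $t=0$. We use this observation in Corollary 1.

### Proof of Theorem 2

*(i)* Let $\Pi=\Gamma^{-1}$, so that $\Pi S\succ0$. Put $f(z)=A_0z+C_0g(z)$, which is $\ell$-Lipschitz. Define

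$$
V=\bar\epsilon^\top(\Pi S\otimes I_n)\bar\epsilon
+\sum_i\pi_i\left(\frac{\|\hat A_i-A_0\|_F^2}{\gamma_{A_i}}
+\frac{\|\hat C_i-C_0\|_F^2}{\gamma_{C_i}}
+\frac{\|u_i-u_0\|^2}{\gamma_{u_i}}\right).
$$

By (5), the first term has derivative $2\sum_i\pi_i\zeta_i^\top\dot\epsilon_i$. The updates cancel the parameter and input errors, leaving

$$
\begin{aligned}
\dot V&=2\sum_i\pi_i\zeta_i^\top\big(-h\zeta_i+f(z_i)-f(x_0)\big)\\
&\le-2\Big(h\min_i\pi_i-\ell\,\|\mathbb A_mS^{-1}\|\max_i\pi_i\Big)\|\bar\zeta\|^2 .
\end{aligned}
$$

For large $h$, this gives Lyapunov stability, boundedness and $\bar\epsilon\in L_2$. Since $\dot{\bar\epsilon}$ is bounded, Barbalat's lemma gives $\bar\epsilon\to0$.

*(ii)* Use the nominal source with $A_0=-\ell I_n$, $C_0=0$, $u_0=0$ and $x_0\equiv0$. It has size $\ell$ for every regressor. By Theorem 1, $S$ is weakly symmetrizable. Since $S$ is irreducible, $\Pi S$ is symmetric for some diagonal $\Pi\succ0$. It remains to prove that $\Pi S\succ0$.

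Suppose that $Sv=0$ for some $v\ne0$. Take the scalar regressor $g\equiv1$ and a nonzero $\xi\in\mathbb R^n$. Set

$$
\bar x=v\otimes\xi,\qquad\hat A_i=0,\qquad u_i=0,\qquad\hat C_i=-[\mathbf H\bar e]_i .
$$

Then $\bar\zeta=0$, and this point is an equilibrium with $\bar\epsilon\ne0$. This contradicts convergence.

Suppose next that $\Pi S$ has a negative eigenvalue. Put $\Gamma_C=\operatorname{diag}\{\gamma_{C_i}\}$. The matrix $\Gamma_CS=(\Gamma_C\Pi^{-1})(\Pi S)$ is similar to a matrix congruent to $\Pi S$. It therefore has an eigenvalue $-\mu^2$ with $\mu>0$.

Take the scalar regressor $g\equiv\rho$, and linearize (4) at the zero-error equilibrium. As $\rho\to\infty$, the Jacobian divided by $\rho$ converges to

$$
\begin{bmatrix}0&I\\ -\Gamma_CS\otimes I_n&0\end{bmatrix}
$$

in the variables $(x_i,\hat C_i)_i$, bordered by zeros in the other variables. This limit has the eigenvalue $\mu>0$. The equilibrium is therefore unstable for large $\rho$, which is again a contradiction.

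Thus $\Pi S\succ0$, and $M$ has Lyapunov form. $\square$

### Proof of Corollary 1

*(i)* Suppose that a component $\mathcal C$ is not detailed balanced. The submatrix $\mathbb L_{\mathcal C}$ is irreducible and not symmetrizable, so it is not weakly symmetrizable. The adjacency rows within $\mathcal C$ are nonzero by strong connectivity and distinct by hypothesis.

The nodes upstream of $\mathcal C$ evolve independently of $\mathcal C$. Fix one of their solutions near $t=0$. These nodes and the source enter the equations of $\mathcal C$ only as continuous offsets. The proof of Theorem 1 then gives a regressor and an escaping solution on $\mathcal C$. By uniqueness, no solution of the full network with these initial values exists for all time.

Conversely, suppose that every component is detailed balanced. We proceed by induction in topological order. On a component $\mathcal C$, write

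$$
\bar e_{\mathcal C}=(\mathbb L_{\mathcal C}\otimes I_n)\bar x_{\mathcal C}-b(t).
$$

By the induction hypothesis, $b$ is $C^1$ on $[0,\infty)$. The matrix $\Pi\mathbb L_{\mathcal C}$ is symmetric, and $\mathbb L_{\mathcal C}$ is positive stable. Hence $\Pi\mathbb L_{\mathcal C}^{-1}\succ0$. Define

$$
V=\bar e_{\mathcal C}^\top(\Pi\mathbb L_{\mathcal C}^{-1}\otimes I_n)\bar e_{\mathcal C}
+\sum_{i\in\mathcal C}\pi_i\left(\frac{\|\hat A_i\|_F^2}{\gamma_{A_i}}
+\frac{\|\hat C_i\|_F^2}{\gamma_{C_i}}+\frac{\|u_i\|^2}{\gamma_{u_i}}\right).
$$

The adaptive terms cancel in the derivative. With $H_i$ the diagonal blocks of $\mathbf H$,

$$
\dot V=2\sum_{i\in\mathcal C}\pi_ie_i^\top\Big(H_ie_i-[(\mathbb L_{\mathcal C}^{-1}\otimes I_n)\dot b]_i\Big)
\le c\,\big(V+\|\dot b\|^2\big)
$$

for a constant $c$. Gronwall's inequality excludes finite escape.

*(ii)* The case $m=1$ follows from Theorem 2(i). For $m\ge2$, Assumption 1 holds and $S=\mathbb L$ is irreducible. As above, $\Pi\mathbb L\succ0$ for some diagonal $\Pi\succ0$ exactly when the graph is detailed balanced. Theorem 2 completes the proof. $\square$

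### Proof of Corollary 2

*(i)* If $M$ has a zero row, then $S$ is singular. The equilibrium constructed in the proof of Theorem 2(ii) then rules out convergence.

Assume that no row of $M$ is zero. Suppose, for a contradiction, that $\Pi S$ is symmetric with $\Pi\succeq0$ diagonal and some $\pi_i>0$. The matrix $S$ is $(k+1)$-hop. If $S_{ij}\ne0$ for some $j\ne i$, then also $S_{ji}\ne0$. This gives a closed directed walk, and hence a cycle, of length at most $2k+2$, which is impossible.

Row $i$ of $S$ is therefore supported on its diagonal entry. Thus row $i$ of $M=S\mathbb L^{-1}$ is a nonzero multiple of row $i$ of $\mathbb L^{-1}$. That row is entrywise positive by strong connectivity. Every node, including an out-neighbor of $i$, consequently reaches $i$ within $k$ hops. This gives a cycle of length at most $k+1$, again a contradiction.

Hence $S$ is not weakly symmetrizable, and Theorem 1 applies.

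*(ii)* Put $\kappa=\lceil m/2\rceil$. If $k\le\kappa-2$, then $2k+2<m$ and part (i) applies.

For sufficiency, let $w\in(0,1)$ be the geometric mean of the ring weights. Then $\mathbb A_m=wDCD^{-1}$, where $C$ is a cyclic permutation matrix and $D\succ0$ is diagonal. Define

$$
f(\xi)=1-a\big(\xi^\kappa+\xi^{m-\kappa}\big),\qquad
a=\big(w^{-\kappa}+w^{\kappa-m}\big)^{-1}<\tfrac12 .
$$

Since $f(1/w)=0$, we can write $f(\xi)=\tilde f(\xi)(1-w\xi)$ with $\deg\tilde f=\kappa-1$. The matrix $M=\tilde f(\mathbb A_m/w)$ is $(\kappa-1)$-hop, and

$$
D^{-2}M\mathbb L=D^{-1}\big(I_m-a(C^\kappa+C^{-\kappa})\big)D^{-1}\succ0 .
$$

Theorem 2(i) applies. $\square$

### Proof of Theorem 3

Define

$$
\tilde\Theta_i=\hat\Theta_i-\Theta,\qquad
\chi_i=\epsilon_i-\tilde\Theta_i\psi_i,\qquad
V_i=\tfrac12\|\chi_i\|^2+\tfrac1{2\gamma_i}\|\tilde\Theta_i\|_F^2 .
$$

Let $\Delta_i=\Theta(\phi(z_i)-\phi(x_0))$. Then $\|\Delta_i\|\le\ell\|z_i-x_0\|\le\ell\|\bar\epsilon\|$. Direct differentiation along (9) gives

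$$
\dot\chi_i=-k_ie_i-\chi_i+\epsilon_i+\Delta_i-d,\qquad
\frac{d}{dt}\frac{\|\tilde\Theta_i\|_F^2}{2\gamma_i}=-k_ie_i^\top(\epsilon_i-\chi_i).
$$

With $c=(1+\ell)^2$, it follows that

$$
\begin{aligned}
\dot V_i&=-k_i\epsilon_i^\top e_i-\|\chi_i\|^2+\chi_i^\top(\epsilon_i+\Delta_i-d)\\
&\le-k_i\epsilon_i^\top e_i+\tfrac c2\|\bar\epsilon\|^2+\tfrac12\|d\|^2 .
\end{aligned}\tag{16}
$$

*(i)* Let $[0,t^*)$ be the maximal interval of existence. Let $\mathcal U$ be the set of nodes whose gains are unbounded on this interval. For $i\notin\mathcal U$, the gain equation gives $e_i\in L_2[0,t^*)$.

Put $V_{\mathcal U}=\sum_{i\in\mathcal U}p_iV_i/k_i$. The gains are nondecreasing, so differentiating the factors $1/k_i$ contributes only nonpositive terms. By (1), (5) and Young's inequality,

$$
-\sum_{i\in\mathcal U}p_i\epsilon_i^\top e_i
\le-\tfrac34\|\bar\epsilon\|^2+\sum_{i\notin\mathcal U}p_i^2\|e_i\|^2 .
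$$

From some time $t_1<t^*$ onward, $c\sum_{i\in\mathcal U}p_i/k_i\le1$. Then (16) gives

$$
\dot V_{\mathcal U}\le-\tfrac14\|\bar\epsilon\|^2+\sum_{i\notin\mathcal U}p_i^2\|e_i\|^2+\tfrac1{2c}\|d\|^2 .
$$

This also holds when $\mathcal U$ is empty. Since $V_{\mathcal U}\ge0$, integration gives $\bar\epsilon\in L_2[0,t^*)$. Hence $\bar e\in L_2[0,t^*)$, and all gains are bounded.

The right side of (16) is now integrable, so every $\chi_i$ and $\tilde\Theta_i$ is bounded. The signal $\phi(z_i)$ is the sum of a bounded signal and an $L_2$ signal. The stable filter state $\psi_i$ is therefore bounded, and so is $\epsilon_i=\chi_i+\tilde\Theta_i\psi_i$. Thus $t^*=\infty$.

Finally, $\dot{\bar\epsilon}\in L_\infty+L_2$, so $\bar\epsilon$ is uniformly continuous. Together with $\bar\epsilon\in L_2$, this gives $\bar\epsilon\to0$. The gains converge because they are monotone and bounded.

*(ii)* By part (i), $\dot{\tilde\Theta}_i\to0$ and

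$$
\dot\epsilon_i=\tilde\Theta_i\phi(x_0)-d+o(1).
$$

Since $\epsilon_i\to0$ and $d\in L_2$, the integral of $\tilde\Theta_i\phi(x_0)$ over $[t,t+\tau]$ tends to zero for each fixed $\tau$. This integrand is uniformly continuous, because its factors are bounded and $\dot x_0\in L_\infty+L_2$. It therefore tends to zero.

Using $\dot{\tilde\Theta}_i\to0$ once more, we obtain

$$
\alpha\|\tilde\Theta_i(t)\|_F^2\le\int_t^{t+T_0}\|\tilde\Theta_i(t)\phi(x_0(\tau))\|^2d\tau\longrightarrow0 .
$$

*(iii)* Put $V=\sum_ip_iV_i/k_i$. By (1), (16) and $cK\le1$,

$$
\dot V\le-\tfrac12\|\bar\epsilon\|^2+\tfrac K2\|d\|^2 .
$$

Integration gives (10) with $c_0=2V(0)$. On each finite interval, $V$ is bounded and $\bar\epsilon$ is square integrable. As in part (i), $\psi_i$ and then $\epsilon_i$ are bounded on that interval, so the solution cannot escape. $\square$

### Proof of Proposition 1

Take $X_i=c\,\jmath^{\,i}$ with $c>0$. Then $\mathbb A_mX=\jmath bX$ and $\mathbb L_\circ^\top X=X$. For either choice of $M$,

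$$
Z=\jmath bX,\qquad Y=(1-\jmath b)X .
$$

Steps 3–5 of the proof of Theorem 1 apply with $g^\infty(z)=\rho\|z\|$ and $Q(s)=\operatorname{diag}\{R(s),1\}$. These steps do not require distinct values of $|Z_i|$. It remains only to verify (12), which now reads

$$
-\frac1{1-\jmath b}=\gamma b^2c^2\left(\frac1{1+2\jmath\omega}+\frac{\rho^2}{\lambda^2}\right).
$$

Equivalently,

$$
-(1+\jmath b)=\alpha_1(1-2\jmath\omega)+\alpha_2(1-\omega^2-2\jmath\omega),
$$

where

$$
\alpha_1=\frac{(1+b^2)\gamma b^2c^2}{1+4\omega^2},\qquad
\alpha_2=\frac{(1+b^2)\gamma b^2c^2\rho^2}{(1+\omega^2)^2}.
$$

Comparing real and imaginary parts, this equation holds exactly when

$$
\alpha_1=\frac{b\omega^2-2\omega-b}{2\omega^3},\qquad
\alpha_2=\frac{2\omega+b}{2\omega^3}.
$$

Both values are positive. The first is attained by choosing $c$, and the second then follows from (11). $\square$
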